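\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}\def\Var{\operatorname{Var}}\def\tr{\operatorname{tr}}
\def\SR{\mathrm{SR}}\def\tg{\mathrm{tg}}\def\Pen{\mathrm{Pen}}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bC{\mathbf{C}}\def\bD{\mathbf{D}}
\def\bE{\mathbf{E}}\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}
\def\bJ{\mathbf{J}}\def\bM{\mathbf{M}}\def\bN{\mathbf{N}}\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}\def\bR{\mathbf{R}}\def\bS{\mathbf{S}}\def\bU{\mathbf{U}}
\def\bV{\mathbf{V}}\def\bW{\mathbf{W}}\def\bZ{\mathbf{Z}}
\def\bd{\mathbf{d}}\def\be{\mathbf{e}}\def\bff{\mathbf{f}}\def\bh{\mathbf{h}}
\def\bq{\mathbf{q}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}
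\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\def\bmu{{\bm\mu}}\def\bSig{{\bm\Sigma}}\def\bxi{{\bm\xi}}
\def\bPi{{\bm\Pi}}\def\bl{{\bm\ell}}\def\bGam{{\bm\Gamma}}

\begin{document}

\title{\bf On the Sharpe Ratio of Reference-Regulated\\ Multiperiod Portfolios in High Dimensions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng, Gao and Wang recently found the high-dimensional limit of the out-of-sample Sharpe ratio of reference-regulated multiperiod mean-variance (RRMV) portfolios under Gaussian returns. Their proof imports a deterministic equivalent from random matrix theory and differentiates it. We give a short proof from first principles. One rotation of the sample produces an explicit approximate solution of the regularized sample covariance system. An inner product with this solution gives the return, and its length gives the risk. The probabilistic input is a tail bound for linear and quadratic forms in one Gaussian vector. The same proof covers an estimated mean, an estimated covariance, and both together, with error of order $\sqrt{\log n/n}$.
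\end{abstract}

\section{Introduction}

\citet{LiNg} extended the mean-variance portfolio of \citet{Markowitz} to several periods. Their feedback policy depends on the mean and covariance of returns, and both are poorly estimated when the number of assets $p$ is comparable to the sample size $n$. To stabilize the policy, \citet{DGW}, henceforth DGW, tie the holdings $\bu_t$ to reference weights $\bw_t$ through the objective
\[
\omega\Var(X_T)-\E[X_T]+\omega\,\Pen,\qquad
\Pen=\sum_{t=0}^{T-1}\E\|\bu_t-X_t\bw_t\|_{\bQ_t}^2,
\]
where $X_t$ is wealth. Their main result is the almost sure limit of the out-of-sample Sharpe ratio (SR) of the plug-in policy as $p/n\to c\in(0,\infty)$. It is stated as their Theorem~5 for an estimated mean and their Theorem~6 for an estimated covariance. Their Theorems~3 and~4 are the cases $T=1$.

The difficulty lies in the regularized inverse $\bG=(\hat\bSig+\bS)^{-1}$. The expected return involves $\bG$, and the risk involves $\bG\bSig\bG$. DGW obtain the first from a theorem of \citet{RubioMestre}, and the second by differentiating a convergent sequence of analytic functions. We replace both steps by one elementary computation.

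First, we solve the linear system approximately. Take $\bSig=\bI$ and a unit vector $\bv$, and rotate the observations so that only one of them has a component along $\bv$. This yields a conditionally Gaussian vector $\bz$ with
\begin{equation}\label{eq:idea}
(\hat\bSig+\bS)(\bv-\hat\theta\bz)\approx(\hat\theta\bI+\bS)\bv,
\qquad \hat\theta=(1+\tr\bG/n)^{-1}.
\end{equation}
The error is small in Euclidean norm, so \eqref{eq:idea} describes $\bG$ and $\bG^2$ at once. Summing over the eigenvectors of $\bS$ identifies both limiting constants. No complex analysis, differentiation, martingale argument or integration by parts is needed.

Second, we observe that the data enter each period only through two $3\times3$ matrices. One backward induction then proves all four theorems of DGW, with a few printed formulas corrected in Section~\ref{sec:multi}. It also gives a rate, and it covers simultaneous estimation of the mean and covariance, which those theorems do not.

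Finally, we rederive the optimal policy by completing squares, so that no statement of DGW is used.

\subsection{Related Literature}

For one period, \citet{RMP} derive deterministic equivalents for the performance of shrinkage portfolios with both moments estimated, and \citet{Meng} estimate the out-of-sample SR. The regulated multiperiod model, its recursions and its limit theorem are due to DGW. The backward induction on the estimated coefficients is also theirs. Our derivation of the policy is a standard form of the embedding of \citet{LiNg}.

The limits in our Lemma~\ref{lem:key} are known. They belong to the theory that began with \citet{MP}, and our contribution is their derivation. \citet{RubioMestre} treat one resolvent for general entries. \citet{StarkD} give a counterexample to an averaging lemma on which that proof rests, and they supply a new proof for sample covariance matrices. It combines fluctuation and bias bounds for the Stieltjes transform, an averaging bound for dependent leave-one-out quadratic forms, and a further lemma for two resolvents. For Gaussian data, the usual alternative computes expectations by integration by parts and bounds fluctuations by the Poincar\'e inequality \citep{Hachem}. The short proof of \citet{Yaskov} uses exchangeability and a martingale bound. It concerns the normalized trace, which does not suffice here. These methods apply in settings that ours does not. We use Gaussian returns, as DGW do, in an essential way.

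Our rotation is the first step of the decomposition of \citet{Bartlett} and of the bidiagonal reduction of \citet{Silverstein}. Splitting a Gaussian design along one direction is also central in \citet{BellecZhang}. Closing two scalar equations by leaving out one variable and one observation is the cavity idea used by \citet{ElKaroui}. After the rotation, leaving out the variable and the observation amounts to setting a single Gaussian vector to zero, and this is what makes the proof short.

\subsection{Paper Organization and Notations}

Section~\ref{sec:model} recalls the model and its optimal policy. Section~\ref{sec:stat} states the limit theorem and compares it with the statements of DGW, and Section~\ref{sec:conc} concludes. Complete proofs follow in the supplementary material.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\bx\|_\bQ^2=\bx^\top\bQ\bx$, and $\be_1,\be_2,\be_3$ for the standard basis of $\mathbb R^3$. For a random scalar, vector or matrix, $Y=O(t_n)$ means that for every $D>0$ there is a constant $L$ such that $Y$ is defined and $\|Y\|\le Lt_n$ outside an event of probability at most $Ln^{-D}$. Constants $L$ depend only on $D$ and on the fixed constants in the hypotheses. Hence polynomially many such bounds hold simultaneously. We write
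\[
Y\approx Y'\quad\text{for}\quad Y-Y'=O(\epsilon_n),\qquad \epsilon_n=\sqrt{\log n/n}.
\]
By the Borel--Cantelli lemma, $Y\approx Y'$ implies $\|Y-Y'\|\to0$ almost surely.

\section{Market Model and Regulated Multiperiod Portfolio}\label{sec:model}

Fix the horizon $T\ge1$ and the risk-free return $r>0$. The excess returns $\bP_t\in\mathbb R^p$ are independent, with mean $\bmu$ and covariance $\bSig\succ0$. The holdings $\bu_t$ are square-integrable functions of past returns, and wealth evolves as
\[
X_{t+1}=rX_t+\bP_t^\top\bu_t .
\]
The matrices $\bQ_k\succeq0$ and the vectors $\bw_k$ are deterministic, and we put $\bq_k=\bQ_k\bw_k$. Starting from $a_T=b_T=1$ and $c_T=0$, define for $k=T-1,\dots,0$
\begin{equation}\label{eq:rec}
\begin{gathered}
\bD_k=a_{k+1}(\bSig+\bmu\bmu^\top)+\bQ_k,\qquad \bh_k=ra_{k+1}\bmu-\bq_k,\\
a_k=r^2a_{k+1}+\|\bw_k\|_{\bQ_k}^2-\bh_k^\top\bD_k^{-1}\bh_k,\\
b_k=b_{k+1}(r-\bmu^\top\bD_k^{-1}\bh_k),\qquad
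c_k=c_{k+1}-b_{k+1}^2\,\bmu^\top\bD_k^{-1}\bmu .
\end{gathered}
\end{equation}
For $\gamma\in\mathbb R$, consider the feedback policy
\begin{equation}\label{eq:policy}
\bu_k^\gamma(X_k)=\bD_k^{-1}(\gamma b_{k+1}\bmu-X_k\bh_k).
\end{equation}

\begin{proposition}[cf.\ DGW, Theorem 2]\label{prop:policy}
We have $a_k>0$ for all $k$, and $1+c_0>0$. For $\omega>0$, the policy \eqref{eq:policy} with $\gamma=(b_0X_0+\frac1{2\omega})/(1+c_0)$ minimizes the RRMV objective. If $c_0\ne0$, the policy with
\[
\gamma=(b_0X_0-X_\tg)/c_0
\]
minimizes $\Var(X_T)+\Pen$ subject to $\E[X_T]=X_\tg$. It also does so subject to $\E[X_T]\ge X_\tg$ when $X_\tg\ge b_0X_0/(1+c_0)$.
\end{proposition}

\section{Statistical Analysis of Out-of-Sample Performance}\label{sec:stat}

We first reduce the SR to small matrices. We then state the single-period estimate that carries the difficulty, and finally pass to $T$ periods.

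\subsection{Out-of-Sample Analysis}

Let $X_0=1$ and fix the target $X_\tg$. The sample moments are
\[
\hat\bmu=\frac1n\sum_{t=1}^n\bP_{-t},\qquad
\hat\bSig=\frac1n\sum_{t=1}^n(\bP_{-t}-\hat\bmu)(\bP_{-t}-\hat\bmu)^\top .
\]
In Scenario (i) the covariance is known, and the investor uses $\bSig$ in place of $\hat\bSig$. In Scenario (ii) the mean is known, and the investor uses $\bmu$ in place of $\hat\bmu$, keeping the sample covariance. In Scenario (iii) both sample moments are used. From now on $(\hat\bmu,\hat\bSig)$ denotes the pair actually used.

The investor substitutes this pair in \eqref{eq:rec} and \eqref{eq:policy}, with $\hat\gamma=(\hat b_0-X_\tg)/\hat c_0$. Let $\hat m_k$ and $\hat\sigma_k^2$ be the mean and variance of the resulting wealth $\hat X_k$, given the historical sample. The out-of-sample Sharpe ratio is
\[
\SR(\hat X_T)=\frac{\hat m_T-r^T}{\sqrt{T\hat\sigma_T^2}} .
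\]
The dimension $p$ and the inputs $\bmu,\bSig,\bQ_k,\bw_k$ may vary with $n$.

\begin{assumption}\label{as:gauss}
The returns $\bP_{-n},\dots,\bP_{T-1}$ are i.i.d.\ $\mathcal N(\bmu,\bSig)$.
\end{assumption}

\begin{assumption}\label{as:bound}
For a constant $K>1$, we have $p\le Kn$, $\bmu^\top\bSig^{-1}\bmu\le K$, and $\|\bw_k\|_{\bQ_k}^2\le K$ for all $k$. If $\bSig$ is estimated, then either $\bQ_k\succeq\bSig/K$ for all $k$, or $p\le(1-1/K)n$.
\end{assumption}

Assumption~\ref{as:gauss} is that of DGW. Their proofs also take $\bSig$ and $\bQ_k$ to be well conditioned with bounded eigenvalues, and the vectors to have bounded norm. These conditions imply Assumption~\ref{as:bound}. Its last alternative admits, in addition, the unregulated case $\bQ_k=0$.

Set $\bV_k=(\hat\bmu,\bq_k,\bmu)\in\mathbb R^{p\times3}$ and
\[
\hat\bG_k=(\hat\bSig+\bQ_k/\hat a_{k+1})^{-1},\qquad
\hat\bM_k=\bV_k^\top\hat\bG_k\bV_k,\qquad
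\hat\bN_k=\bV_k^\top\hat\bG_k\bSig\hat\bG_k\bV_k .
\]

\begin{proposition}\label{prop:reduce}
Whenever they are defined, the hatted quantities satisfy the following system, written without hats. Put $\bl_k=(ra_{k+1},-1,0)^\top$ and
\begin{equation}\label{eq:CB}
\bJ_k=\frac1{a_{k+1}}\Big(\bI-\frac{\be_1\be_1^\top\bM_k}{1+M_{k,11}}\Big),\qquad
\bC_k=\bM_k\bJ_k,\qquad \bB_k=\bJ_k^\top\bN_k\bJ_k .
\end{equation}
Backward from $a_T=b_T=1$ and $c_T=0$,
\begin{equation}\label{eq:back}
\begin{gathered}
a_k=r^2a_{k+1}+\|\bw_k\|_{\bQ_k}^2-\bl_k^\top\bC_k\bl_k,\\
b_k=b_{k+1}(r-\be_1^\top\bC_k\bl_k),\qquad c_k=c_{k+1}-b_{k+1}^2C_{k,11}.
\end{gathered}
\end{equation}
Forward from $m_0=1$ and $\sigma_0^2=0$, with $\gamma=(b_0-X_\tg)/c_0$ and $\bff_k=\gamma b_{k+1}\be_1-m_k\bl_k$,
\begin{equation}\label{eq:fwd}
\begin{aligned}
m_{k+1}&=\eta_km_k+\lambda_k,&\quad \eta_k&=r-\be_3^\top\bC_k\bl_k,&\quad \lambda_k&=\gamma b_{k+1}C_{k,31},\\
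\sigma_{k+1}^2&=g_k\sigma_k^2+\nu_k,& g_k&=\eta_k^2+\bl_k^\top\bB_k\bl_k,& \nu_k&=\bff_k^\top\bB_k\bff_k .
\end{aligned}
\end{equation}
\end{proposition}

The coefficients $\eta_k,\lambda_k,g_k,\nu_k$ are those derived by DGW in the proof of their Proposition~3.

\subsection{The single-period estimate}\label{sec:single}

For $T=1$ we have $\hat a_1=1$, and the task is to evaluate $\hat\bM_0$ and $\hat\bN_0$ for a deterministic penalty. A change of coordinates will allow us to take $\bSig=\bI$. The sample covariance is then distributed as the matrix $\bW$ below.

\begin{lemma}\label{lem:key}
Let $\bW=\bZ\bZ^\top$, where $\bZ$ is $p\times(n-1)$ with i.i.d.\ $\mathcal N(0,1/n)$ entries and $p\le Kn$. Let $\bS\succeq0$ be deterministic. Suppose that $\bS\succeq\delta\bI$ or $p\le(1-\delta)n$, for a constant $\delta>0$. Then the equations
\[
\bR=(\theta\bI+\bS)^{-1},\qquad
\frac1\theta=1+\frac{\tr\bR}n,\qquad
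\frac1\kappa=1-\frac{\theta^2\tr\bR^2}n
\]
have a unique solution with $\theta>0$, and $1\le\kappa\le1/\theta=O(1)$. Let $\bG=(\bW+\bS)^{-1}$. If $\bx$ is independent of $\bW$ and $\bx^\top(\bI+\bS)^{-1}\bx=O(1)$, then
\[
\bx^\top\bG\bx\approx\bx^\top\bR\bx,\qquad \|\bG\bx\|^2\approx\kappa\|\bR\bx\|^2 .
\]
\end{lemma}

The proof has a direct portfolio reading. It shows that $\bG\bx$ is approximately $\bR\bx$ plus a noise position. The noise position is asymptotically orthogonal to every fixed direction, so it earns no expected return. It has positive length, and it multiplies the variance by $\kappa$.

\subsection{Performance of the multiperiod portfolio}\label{sec:multi}

We define deterministic starred quantities by running \eqref{eq:CB}--\eqref{eq:fwd} with the following inputs. Given $a_{k+1}^*$, let $\bA_k=\theta_k\bSig+\bQ_k/a_{k+1}^*$. Here $\theta_k=\kappa_k=1$ if $\bSig$ is known. Otherwise $\theta_k>0$ and $\kappa_k$ solve
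\begin{equation}\label{eq:theta}
\frac1{\theta_k}=1+\frac1n\tr(\bSig\bA_k^{-1}),\qquad
\frac1{\kappa_k}=1-\frac{\theta_k^2}n\tr\big[(\bSig\bA_k^{-1})^2\big].
\end{equation}
Let $\iota=1$ if $\bmu$ is estimated and $\iota=0$ if it is known. With $\bU_k=(\bmu,\bq_k,\bmu)$, set
\begin{equation}\label{eq:star}
\begin{aligned}
\bM_k^*&=\bU_k^\top\bA_k^{-1}\bU_k+\frac\iota n\tr(\bSig\bA_k^{-1})\,\be_1\be_1^\top,\\
\bN_k^*&=\kappa_k\Big(\bU_k^\top\bA_k^{-1}\bSig\bA_k^{-1}\bU_k+\frac\iota n\tr\big[(\bSig\bA_k^{-1})^2\big]\be_1\be_1^\top\Big).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:gauss} and~\ref{as:bound}, in each of the three scenarios, the $a_k^*$ lie between two positive constants and
\[
(\hat a_k,\hat b_k,\hat c_k)\approx(a_k^*,b_k^*,c_k^*),\qquad
\hat\bC_k\approx\bC_k^*,\qquad \hat\bB_k\approx\bB_k^* .
\]
If the denominators $c_0^*$ and $\sigma_T^{*2}$ stay away from zero, then the same approximation holds for every quantity in \eqref{eq:fwd}, and
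\begin{equation}\label{eq:SR}
\SR(\hat X_T)\approx\SR_\infty:=
\frac{\prod_{i=0}^{T-1}\eta_i^*+\sum_{i=0}^{T-1}\lambda_i^*\prod_{j=i+1}^{T-1}\eta_j^*-r^T}
{\sqrt{T\sum_{i=0}^{T-1}\nu_i^*\prod_{j=i+1}^{T-1}g_j^*}} .
\end{equation}
In particular, $\SR(\hat X_T)-\SR_\infty\to0$ almost surely.
\end{theorem}

As in DGW, $\SR_\infty$ depends on $n$ through the inputs. If it converges, then $\SR(\hat X_T)$ converges almost surely to the same limit. The condition on the denominators is implicit in DGW, whose formulas divide by them. Some such condition is necessary: if all $\bw_k=0$ and $X_\tg=r^T$, the policy is riskless and has no Sharpe ratio.

\begin{remark}\label{rem:weak}
Suppose the remaining denominators $a_1^*,\dots,a_{T-1}^*$ are also assumed to stay away from zero, which is no condition when $T=1$. Then all the approximations hold with the bound on $\bmu^\top\bSig^{-1}\bmu$ weakened to $\bmu^\top(\bSig+\bQ_k)^{-1}\bmu\le K$ for all $k$. This covers bounded $\|\bSig\|$, $\|\bQ_k^{-1}\|$ and $\|\bmu\|$, with no lower bound on $\bSig$.
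\end{remark}

For $T=1$, substitution gives $\bJ_0^*\bff_0^*=(\beta,1,0)^\top$ with $\beta=(X_\tg-r-M_{0,12}^*)/M_{0,11}^*$. Writing $\bd=\beta\bmu+\bq_0$, we obtain
\[
\SR_\infty=\frac{\kappa_0^{-1/2}\,\bmu^\top\bA_0^{-1}\bd}
{\sqrt{\|\bA_0^{-1}\bd\|_\bSig^2+\iota\beta^2\tr[(\bSig\bA_0^{-1})^2]/n}} .
\]
This gives Theorem~3 of DGW in Scenario (i) and their Theorem~4 in Scenario (ii). We now make the comparison for general $T$.

\subsubsection{Scenario (i): known covariance and estimated mean}

Here $\theta_k=\kappa_k=\iota=1$. Expanding \eqref{eq:back} gives, in any scenario, with $a=a_{k+1}^*$ and $\bM=\bM_k^*$,
\begin{equation}\label{eq:abc}
\begin{gathered}
a_k^*=\frac{a(r+M_{12}/a)^2}{1+M_{11}}+\|\bw_k\|_{\bQ_k}^2-\frac{M_{22}}a,\\
b_k^*=b_{k+1}^*\frac{r+M_{12}/a}{1+M_{11}},\qquad
c_k^*=c_{k+1}^*-\frac{(b_{k+1}^*)^2M_{11}}{a(1+M_{11})}.
\end{gathered}
\end{equation}
In Scenario (i) this is Lemma~2 of DGW, and \eqref{eq:SR} is their Theorem~5. The minus sign in $c_k^*$ agrees with the proof of that lemma, although its statement prints a plus.

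\subsubsection{Scenario (ii): known mean and estimated covariance}

Here $\iota=0$. With $\bH_k=(a_{k+1}^*)^{-1}(\bA_k+\bmu\bmu^\top)^{-1}$, the Sherman--Morrison formula gives
\[
\bC_k^*=\bU_k^\top\bH_k\bU_k,\qquad \bB_k^*=\kappa_k\bU_k^\top\bH_k\bSig\bH_k\bU_k .
\]
The entries are the quantities $C^*_{\bx,\by,k}$ and $B^*_{\bx,\by,k}$ of DGW, in whose notation $\theta_k=1/(1+s_k)$ and $\kappa_k=1-\tilde s_k/(1+s_k)^2$. The first and third rows of $\bC_k^*$ coincide. Hence \eqref{eq:back} and \eqref{eq:fwd} show that $b_k^*m_k^*-\gamma^*c_k^*$ does not depend on $k$, and so $m_T^*=X_\tg$. The numerator of \eqref{eq:SR} is therefore $X_\tg-r^T$, and we recover their Theorem~6.

Inside the traces, DGW use $c/p$ for $1/n$ and $\bA_k+\bmu\bmu^\top$ for $\bA_k$. This does not affect the result (Remark~\ref{rem:norm}). Two of their printed expressions do need correction. First, \eqref{eq:fwd} gives
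\[
\nu_k^*=\phi_k^2B_{k,11}^*-2\phi_km_k^*B_{k,12}^*+(m_k^*)^2B_{k,22}^*,\qquad
\phi_k=ra_{k+1}^*m_k^*-\gamma^*b_{k+1}^* .
\]
Their Theorem~6 prints a plus in $\phi_k$ and also squares $B_{k,11}^*$. Second, their equation for $\tilde s$, used in Theorems~4 and~6, has $\tr(\bSig^2\bA^{-2})$ where \eqref{eq:theta} has $\tr[(\bSig\bA^{-1})^2]$. The difference is half the squared Frobenius norm of $\bSig\bA^{-1}-\bA^{-1}\bSig$. It vanishes when $\bSig$ and $\bQ_k$ commute, but it can otherwise be of order $p$.

\section{Conclusion}\label{sec:conc}

The high-dimensional Sharpe ratio of RRMV portfolios follows from one rotation, one Gaussian tail bound and a backward induction on $3\times3$ matrices. Estimating the covariance replaces $\bSig$ by $\theta_k\bSig$ in the policy and multiplies each period's conditional variance by $\kappa_k$. Estimating the mean adds one trace to each of the two matrices. The rotation requires Gaussian returns, so other distributions call for the more general methods cited above.

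\clearpage
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs for Section 2}

\subsection{Proof of Proposition~\ref{prop:policy}}

\begin{proof}
Let $\Psi_k(x)=a_kx^2-2\gamma b_kx+\gamma^2(1+c_k)$, so that $\Psi_T(x)=(x-\gamma)^2$. If $a_{k+1}>0$, then $\bD_k\succ0$, and completing the square gives
\[
\E\,\Psi_{k+1}(rx+\bP_k^\top\bu)+\|\bu-x\bw_k\|_{\bQ_k}^2=\Psi_k(x)+\|\bu-\bu_k^\gamma(x)\|_{\bD_k}^2 .
\]
Taking $\gamma=0$, $x=1$ and $\bu=\bu_k^0(1)$ yields $a_k\ge a_{k+1}\E(r+\bP_k^\top\bu)^2>0$. Summing the identity along any policy gives
\begin{equation}\label{eq:tele}
\E(X_T-\gamma)^2+\Pen=\Psi_0(X_0)+\sum_{k=0}^{T-1}\E\|\bu_k-\bu_k^\gamma(X_k)\|_{\bD_k}^2 .
\end{equation}
With $X_0=0$, $\gamma=1$ and $\bu=\bu^1$, this shows $1+c_0\ge\E(X_T-1)^2$. The right side is positive. Indeed, since $\bSig\succ0$, a constant $X_T$ forces $\bu_{T-1}=\dots=\bu_0=0$, and then $X_T=0$.

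For any real $\beta$,
\[
\E(X_T-\gamma)^2+\Pen-2\beta\gamma+\beta^2
=\big(\Var(X_T)+\Pen-2\beta\,\E X_T\big)+(\gamma-\E X_T-\beta)^2 .
\]
By \eqref{eq:tele}, the left side is minimized jointly at $\gamma=(b_0X_0+\beta)/(1+c_0)$ and $\bu=\bu^\gamma$. So this policy minimizes the first bracket on the right, and it has $\E X_T=\gamma-\beta=b_0X_0-\gamma c_0$.

The choice $\beta=1/(2\omega)$ solves the RRMV problem. The choice $\beta=(b_0X_0-(1+c_0)X_\tg)/c_0$ gives $\E X_T=X_\tg$, and so solves the problem with the equality constraint. It also solves the problem with the inequality constraint if $\beta\ge0$. As $c_0<0$, this means $X_\tg\ge b_0X_0/(1+c_0)$.
\end{proof}

\section{Proofs for Section 3}

\subsection{Proof of Proposition~\ref{prop:reduce}}

\begin{proof}
Since $\hat\bD_k=\hat a_{k+1}(\hat\bG_k^{-1}+\hat\bmu\hat\bmu^\top)$ and $\hat\bmu=\bV_k\be_1$, the Sherman--Morrison formula gives $\hat\bD_k^{-1}\bV_k=\hat\bG_k\bV_k\hat\bJ_k$. Thus
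\[
\hat\bC_k=\bV_k^\top\hat\bD_k^{-1}\bV_k,\qquad
\hat\bB_k=\bV_k^\top\hat\bD_k^{-1}\bSig\hat\bD_k^{-1}\bV_k .
\]
As $\hat\bh_k=\bV_k\hat\bl_k$, the recursion \eqref{eq:rec} becomes \eqref{eq:back}. The holdings are
\[
\hat\bu_k=\hat\bD_k^{-1}\bV_k\big(\hat\bff_k-(\hat X_k-\hat m_k)\hat\bl_k\big).
\]
Given the sample and $\hat X_k$, the wealth $\hat X_{k+1}$ therefore has mean $\hat\eta_k\hat X_k+\hat\lambda_k$ and variance $\|\hat\bff_k-(\hat X_k-\hat m_k)\hat\bl_k\|_{\hat\bB_k}^2$. The laws of total expectation and total variance give \eqref{eq:fwd}.
\end{proof}

\subsection{A Gaussian Tail Bound}

The following estimate is standard. We include its proof for completeness.

\begin{lemma}\label{lem:tail}
Let $\bxi\sim\mathcal N(0,\bPi/n)$ in dimension at most $Kn$, where $\bPi$ is an orthogonal projection of corank at most one. Let the vector $\by=O(1)$ and the symmetric matrix $\bH=O(1)$ be independent of $\bxi$. Then $\by^\top\bxi\approx0$ and $\bxi^\top\bH\bxi\approx\tr\bH/n$. In particular, $\bxi=O(1)$.
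\end{lemma}

\begin{proof}
By conditioning, we may take $\by$ and $\bH$ deterministic with norms at most $L$. Then $\by^\top\bxi$ is centered normal with variance at most $L^2/n$, which proves the first claim. Next,
\[
n\,\bxi^\top\bH\bxi-\tr(\bPi\bH)=\sum_i\alpha_i(\chi_i^2-1),
\]
where $|\alpha_i|\le L$ and the $\chi_i$ are independent standard normals. For $|t|\le1/4$ we have $\E e^{t(\chi_i^2-1)}=e^{-t}(1-2t)^{-1/2}\le e^{2t^2}$. Apply Markov's inequality to the exponential of $\pm\epsilon_n$ times the sum. For large $n$, the sum exceeds $un\epsilon_n$ in absolute value with probability at most $2n^{2KL^2-u}$. Finally, $|\tr\bH-\tr(\bPi\bH)|\le L$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Let $\bS\bv_i=\rho_i\bv_i$, with $\bv_1,\dots,\bv_p$ orthonormal. The equation for $\theta$ reads $F(\theta)=1$, where
\[
F(t)=t+\frac1n\sum_i\frac t{t+\rho_i},\qquad t>0 .
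\]
The sum is nondecreasing in $t$, so
\begin{equation}\label{eq:stab}
|t-t'|\le|F(t)-F(t')| .
\end{equation}
Also $F(1)>1$, and by hypothesis $F(t)\le(1+K/\delta)t$ or $F(t)\le t+1-\delta$. Hence $\theta$ exists, is unique, and is bounded away from zero. Since $\theta^2\tr\bR^2/n\le\theta\tr\bR/n=1-\theta$, we get $1\le\kappa\le1/\theta$.

By conditioning, we may take $\bx$ deterministic, and we may assume $\bx\neq0$. Put
\[
\hat s=\tr\bG/n,\qquad \hat\theta=1/(1+\hat s),\qquad \hat\kappa=1+\hat\theta^2\tr\bG^2/n .
\]

\emph{Step 1: one rotation.} Fix a unit vector $\bv$ and let $\bPi=\bI-\bv\bv^\top$. The row $\bv^\top\bZ$ is independent of $\bPi\bZ$, and its length $\zeta$ satisfies $\zeta\approx1$ by Lemma~\ref{lem:tail}. Choose an orthogonal matrix $\bGam$, depending only on this row, such that $\bv^\top\bZ\bGam=(\zeta,0,\dots,0)$. Given the row, $\bPi\bZ\bGam$ has the same law as $\bPi\bZ$. Separating the first column $\by$ of $\bZ\bGam$ from the others gives
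\[
\bW=\by\by^\top+\bW',\qquad \by=\zeta\bv+\bxi,\qquad \bW'\bv=0,
\]
where $\bxi\sim\mathcal N(0,\bPi/n)$ is independent of $(\zeta,\bW')$. Let $\bW_0=\zeta^2\bv\bv^\top+\bW'$ be the value of $\bW$ at $\bxi=0$. Then
\begin{equation}\label{eq:alg}
\bW\bv=\zeta\by,\qquad \bW-\bW_0=\by\bxi^\top+\zeta\bxi\bv^\top,
\end{equation}
and $\bG_0=(\bW_0+\bS)^{-1}$ is independent of $\bxi$.

Each $\bH\in\{\bG,\bG_0,\bR\}$ satisfies $\bH\preceq O(1)(\bI+\bS)^{-1}$. If $\bS\succeq\delta\bI$, this follows from $\bH\preceq\bS^{-1}$. If $p\le(1-\delta)n$, it follows from $\bW^{-1},\bW_0^{-1},\theta^{-1}=O(1)$.\footnote{Only this extension to vanishing penalties uses an outside estimate. For $d\le N$, the least singular value of a $d\times N$ standard Gaussian matrix is below $\sqrt N-\sqrt d-t$ with probability at most $e^{-t^2/2}$ \citep[Theorem II.13]{DS}. Take $t=\delta\sqrt n/4$. Use $(d,N)=(p,n-1)$ for $\bW$, and $(d,N)=(p-1,n-2)$ for $\bW'$ on $\bv^\perp$.} Consequently
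\begin{equation}\label{eq:bdd}
\bH=O(1),\qquad \|\bH\bx\|^2\le\|\bH\|\,\bx^\top\bH\bx=O(1).
\end{equation}
In particular $\hat s$, $1/\hat\theta$ and $\hat\kappa$ are $O(1)$.

By \eqref{eq:alg}, the matrices $\bG-\bG_0$ and $\bG^2-\bG_0^2$ have rank at most four, so their traces are $O(1)$. For $\bz=\bG_0\bxi$, Lemma~\ref{lem:tail} now gives
\begin{equation}\label{eq:z}
\bv^\top\bz\approx0,\qquad \bx^\top\bz\approx0,\qquad
\bxi^\top\bz\approx\hat s,\qquad \|\bz\|^2\approx\tr\bG^2/n .
\end{equation}
From \eqref{eq:alg} and \eqref{eq:z},
\[
(\bW+\bS)\bz=\bxi+(\bxi^\top\bz)\by+\zeta(\bv^\top\bz)\bxi
\approx(1+\hat s)\by-\zeta\bv\approx(1+\hat s)\bW\bv-\bv .
\]
Multiply by $\hat\theta$ and subtract from $(\bW+\bS)\bv$. Together with \eqref{eq:z}, this yields
\begin{equation}\label{eq:key}
(\bW+\bS)(\bv-\hat\theta\bz)\approx(\hat\theta\bI+\bS)\bv,\qquad
\|\bv-\hat\theta\bz\|^2\approx\hat\kappa .
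\end{equation}
The vector $\bz$ depends on $\bv$, but $\hat\theta$, $\hat\kappa$ and the constants do not.

\emph{Step 2: the two constants.} Take $\bv=\bv_i$, with corresponding vector $\bz_i$. Applying $\bG$ to \eqref{eq:key} gives $\bG\bv_i\approx(\bv_i-\hat\theta\bz_i)/(\hat\theta+\rho_i)$. Hence, simultaneously for all $i$,
\[
\bv_i^\top\bG\bv_i\approx\frac1{\hat\theta+\rho_i},\qquad
\|\bG\bv_i\|^2\approx\frac{\hat\kappa}{(\hat\theta+\rho_i)^2}.
\]
Sum over $i$ and divide by $n$. The first relation gives $F(\hat\theta)\approx\hat\theta(1+\hat s)=1$, so $\hat\theta\approx\theta$ by \eqref{eq:stab}. The second then gives
\[
\hat\kappa-1\approx\hat\kappa\,\theta^2\tr\bR^2/n=\hat\kappa-\hat\kappa/\kappa,
\]
so $\hat\kappa\approx\kappa$.

\emph{Step 3: the vector $\bx$.} Take $\bv=\bR\bx/\tau$, where $\tau=\|\bR\bx\|=O(1)$. Then $\tau(\hat\theta\bI+\bS)\bv=\bx+(\hat\theta-\theta)\bR\bx\approx\bx$. Applying $\tau\bG$ to \eqref{eq:key} gives
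\[
\bG\bx=\tau(\bv-\hat\theta\bz)+\bG\bd\qquad\text{for some vector }\bd\approx0 .
\]
Take the inner product with $\bx$. We have $\bx^\top\bz\approx0$ by \eqref{eq:z} and $\bx^\top\bG\bd\approx0$ by \eqref{eq:bdd}, so $\bx^\top\bG\bx\approx\bx^\top\bR\bx$. Taking squared norms instead gives $\|\bG\bx\|^2\approx\tau^2\hat\kappa\approx\kappa\|\bR\bx\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Replace $\bP_t$, $\bQ_k$ and $\bw_k$ by $\bSig^{-1/2}\bP_t$, $\bSig^{-1/2}\bQ_k\bSig^{-1/2}$ and $\bSig^{1/2}\bw_k$. This preserves the assumptions and all the $3\times3$ matrices and scalars, so we may take $\bSig=\bI$. For a Gaussian sample, the sample mean is then $\bmu+\bxi$ with $\bxi\sim\mathcal N(0,\bI/n)$. It is independent of the sample covariance, which has the law of $\bW$ in Lemma~\ref{lem:key}.

We use backward induction. Suppose that $a=a_{k+1}^*$ lies between two positive constants and that $\hat a_{k+1}\approx a$. This holds for $k=T-1$. Drop the index $k$ from the inputs and put
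\[
\bS=\bQ/a,\qquad \bG=(\hat\bSig+\bS)^{-1},\qquad \bR=\bA^{-1}=(\theta\bI+\bS)^{-1}.
\]
If $\bSig$ is estimated, Lemma~\ref{lem:key} applies to $\bS$. If it is known, the conclusions of that lemma hold trivially, since $\bG=\bR$ and $\theta=\kappa=1$.

\emph{Step 1: the two matrices.} We have $\bV=\bU+\iota\,\bxi\be_1^\top$ and $\bxi=O(1)$. Moreover,
\begin{equation}\label{eq:cols}
\bmu^\top(\bI+\bS)^{-1}\bmu\le K,\qquad
\bq^\top(\bI+\bS)^{-1}\bq\le a\|\bw\|_\bQ^2\le aK .
\end{equation}
Since $\bR\preceq\theta^{-1}(\bI+\bS)^{-1}$, the matrices $\bR$, $\bR\bU$, $\bM^*$ and $\bN^*$ are bounded. Apply Lemma~\ref{lem:key} to the columns of $\bV$ and their pairwise sums, and then apply Lemma~\ref{lem:tail} to $\bxi$. This gives
\[
\bV^\top\bG\bV\approx\bV^\top\bR\bV\approx\bM^*,\qquad
\bV^\top\bG^2\bV\approx\kappa\bV^\top\bR^2\bV\approx\bN^* .
\]

\emph{Step 2: the random coefficient.} Let $t=\hat a_{k+1}/a\approx1$. The matrix $\hat\bG=(\hat\bSig+\bS/t)^{-1}$ lies between $\min(1,t)\bG$ and $\max(1,t)\bG$. Thus $\hat\bG=\bG+\bG^{1/2}\bE\bG^{1/2}$ with $\|\bE\|\le|t-1|$. Both $\bG^{1/2}$ and $\bG^{1/2}\bV$ are $O(1)$, so $\bV^\top\hat\bG\bV\approx\bV^\top\bG\bV$ and $\hat\bG\bV\approx\bG\bV$. Therefore
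\begin{equation}\label{eq:MN}
\hat\bM\approx\bM^*,\qquad \hat\bN\approx\bN^* .
\end{equation}
By \eqref{eq:CB} and \eqref{eq:back}, $a_k^*$ is bounded and $\hat a_k\approx a_k^*$.

\emph{Step 3: the lower bound.} Let $\bu=\bR\bq/a$, so that $(a\theta\bI+\bQ)\bu=\bq$. Then
\[
M_{12}^*/a=\bmu^\top\bu,\qquad
\|\bw\|_\bQ^2-M_{22}^*/a=a\theta\|\bu\|^2+\|\bu-\bw\|_\bQ^2 .
\]
By \eqref{eq:abc} and the Cauchy--Schwarz inequality,
\[
a_k^*\ge a\Big(\frac{(r+\bmu^\top\bu)^2}{1+M_{11}^*}+\theta\|\bu\|^2\Big)
\ge\frac{ar^2}{1+M_{11}^*+\|\bmu\|^2/\theta}.
\]
This is bounded away from zero, which completes the induction.

\emph{Step 4: the Sharpe ratio.} The system \eqref{eq:CB}--\eqref{eq:fwd} consists of a fixed number of arithmetic operations on bounded inputs. Its only denominators are $a_{k+1}$, $1+M_{k,11}\ge1$ and, in \eqref{eq:fwd}, $c_0$. Their starred values stay away from zero, the last by hypothesis. So \eqref{eq:MN} carries over to every output. Unrolling \eqref{eq:fwd} shows that $\SR_\infty=(m_T^*-r^T)/\sqrt{T\sigma_T^{*2}}$. Since $\sigma_T^{*2}$ stays away from zero, \eqref{eq:SR} follows.
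\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:weak}]
Step 3 is no longer needed. The only other use of the bound on $\bmu$ is in \eqref{eq:cols}, where we may use $\bmu^\top(\bI+\bS)^{-1}\bmu\le\max(1,a)\,\bmu^\top(\bI+\bQ)^{-1}\bmu$ instead.
\end{proof}

\begin{remark}\label{rem:norm}
Let $p/n\to c$. Suppose that \eqref{eq:theta} is written, as in DGW, with $c/p$ for $1/n$ and $\bA_k+\bmu\bmu^\top$ for $\bA_k$. In the coordinates above, $t(t\bI+\bS)^{-1}$ and $t(t\bI+\bS+\bmu\bmu^\top)^{-1}$ have norm at most one and differ by a matrix of rank at most one. So $F$ changes by $O(1/n+|c-p/n|)$, uniformly in $t$. By \eqref{eq:stab}, $\theta$ changes by at most this order. So does $\kappa$, because the squares of the two matrices differ by rank at most two, $\theta$ is bounded below, and $\kappa$ is bounded. Lemma~\ref{lem:key} and the proof of Theorem~\ref{thm:main} therefore hold for these constants too, with $\epsilon_n+|c-p/n|$ in place of $\epsilon_n$.
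\end{remark}

\end{document}
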